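\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{Cov}}

\title{Outlier Robust Mean Estimation from Dependent Data:\\ The Minimax Rate via Two-Scale Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax error of high-dimensional mean estimation from one trajectory of a Markov chain, when the observations have only a finite covariance and an adversary replaces an $\eps$-fraction of them. Let $\Sigma$ be the stationary covariance, $\Gamma$ the long-run covariance, and $t$ the relaxation time. For $n\gtrsim t\log(1/\tau)$, the optimal error at confidence $1-\tau$ is, up to universal constants,
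\[
\sqrt{\frac{\tr\Gamma}{n}}+\sqrt{\frac{\|\Gamma\|\log(1/\tau)}{n}}+\sqrt{\eps\|\Sigma\|}
+\Big(\frac{\eps\,\|\Gamma\|\tr\Sigma}{n}\Big)^{1/4}+\sqrt{\frac{\eps\, t\tr\Sigma}{n}}.
\]
For independent data the last two terms are absorbed by the others. For dependent data they can dominate by a polynomial factor. We attain this rate with a polynomial-time algorithm that knows neither $t$ nor $\Gamma$, using a stability condition with two scales. We also show that under Huber contamination, at constant confidence, the two new terms can be avoided at the cost of logarithmic factors. Thus the Huber and strong contamination models, which have the same rate for independent data, are polynomially separated under dependence.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Suppose that we observe a time series $X_1,\dots,X_n$ in $\R^d$ and want to estimate its mean $\mu$ with high confidence. The observations may be heavy-tailed, some of them may have been tampered with, and nearby observations are dependent. The first two difficulties are well understood when the third is absent. This paper treats all three together.

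We use the standard model of adaptive outliers~\cite{DKK16}.

\begin{definition}[Strong Contamination Model]
A sequence $y_1,\dots,y_n$ is an \emph{$\eps$-corruption} of $x_1,\dots,x_n$ if $y_i\ne x_i$ for at most $\eps n$ indices. The adversary sees the whole clean sequence before choosing these indices and the new values.
\end{definition}

For i.i.d.\ data with covariance $\Sigma$, the optimal Euclidean error at confidence $1-\tau$ has order
\begin{equation}\label{eq:iid}
\sqrt{\tr(\Sigma)/n}+\sqrt{\|\Sigma\|\log(1/\tau)/n}+\sqrt{\eps\|\Sigma\|}.
\end{equation}
Lugosi and Mendelson~\cite{LM21} established this rate. Diakonikolas, Kane and Pensia~\cite{DKP20} attained it in polynomial time, by proving that after bucketing the sample contains a large \emph{stable} subset. In~\eqref{eq:iid}, sampling and contamination do not interact: the rate is the error of the sample mean on Gaussian data, plus the bias that outliers cause at infinite sample size.

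Our model of dependent data is the following.

\begin{definition}[Dependent Samples]\label{def:process}
Let $t\ge1$ be an integer and let $\Sigma,\Gamma$ be positive semidefinite (PSD) matrices. Let $X_i=f(\omega_i)\in\R^d$, where $(\omega_i)$ is a stationary Markov chain on a standard Borel space, with stationary law $\pi$ and transition operator $P$. We call $X_1,\dots,X_n$ a \emph{$(t,\Sigma,\Gamma)$-process} if
\begin{enumerate}
\item[(i)] $\|P^t-\Pi\|\le1/2$ on $L^2(\pi)$, where $\Pi$ is the projection onto constants;
\item[(ii)] $\cov(X_i)\preceq\Sigma$;
\item[(iii)] $\cov(\sum_{i\in I}X_i)\preceq|I|\,\Gamma$ for every interval $I\subseteq\{1,\dots,n\}$.
\end{enumerate}
\end{definition}

The chain and the function $f$ are unknown, the states are hidden, and the chain need not be reversible. Independent data correspond to $t=1$ and $\Gamma=\Sigma$. For a reversible chain with nonnegative spectrum, one may take $t$ to be the inverse spectral gap, rounded up, and $\Gamma$ to be the covariance in the central limit theorem. The choice $\Gamma=4t\Sigma$ is always valid, but it is wasteful when only a few directions decorrelate slowly (see Appendix~\ref{app:markov}).

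In view of~\eqref{eq:iid}, one would guess that the optimal error is
\begin{equation}\label{eq:guess}
\sqrt{\tr(\Gamma)/n}+\sqrt{\|\Gamma\|\log(1/\tau)/n}+\sqrt{\eps\|\Sigma\|}.
\end{equation}
The two usual reductions to independent data do not give this. Keeping one observation in $t$ replaces $\Gamma$ by $t\Sigma$. Averaging over more than $\eps n$ contiguous buckets replaces $\eps\|\Sigma\|$ by $\eps\|\Gamma\|$, and the buckets are shorter than $t$ once $\eps>1/t$. This leaves the following question:
\begin{center}
\emph{What is the optimal rate for outlier robust mean estimation from dependent data,\\ and can it be attained efficiently without knowing the dependence?}
\end{center}

\subsection{Our Contributions}

We answer both parts, with no logarithmic loss. The guess~\eqref{eq:guess} turns out to be false.
\begin{itemize}
\item We introduce a two-scale stability condition and show that it suffices for efficient robust estimation (Theorem~\ref{thm:alg}). Dependent samples satisfy it except with exponentially small probability (Theorem~\ref{thm:stab}).
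\item We deduce an efficient estimator that adapts to $t$ and $\Gamma$ (Theorem~\ref{thm:upper}). Its error is~\eqref{eq:guess} plus two new terms, and all five terms are necessary (Theorem~\ref{thm:lower}).
\item We identify two settings where the new terms can be avoided: martingale data with bounded conditional covariance (Proposition~\ref{prop:mart}) and, up to logarithms, outliers that are independent of the data (Theorem~\ref{thm:huber}).
\end{itemize}

\paragraph{Basic Notation}
The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm. We write $x^{\otimes2}=xx^T$, $\langle A,B\rangle=\tr(AB)$, $[K]=\{1,\dots,K\}$ and $\cM=\{M\succeq0:\tr M=1\}$. For a finite set $B$, let $\Delta_{B,\eta}$ be the set of probability vectors on $B$ with all entries at most $1/((1-\eta)|B|)$. The constants $c,C$, and those hidden in $O(\cdot)$ and $\Omega(\cdot)$, are positive and universal. We fix $\alpha=10^{-3}$ and $\gamma=10^{-6}$.

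\paragraph{Two-Scale Stability and Robust Mean Estimation.}
Given $K\in[n]$, put $L=\lfloor n/K\rfloor$ and split the first $KL\ge n/2$ indices into consecutive buckets $B_1,\dots,B_K$ of length $L$. For a sequence $x_1,\dots,x_n$ and a vector $\mu$, let
\[
z_j=\frac1L\sum_{i\in B_j}x_i,\qquad \overline\Sigma_j=\frac1L\sum_{i\in B_j}(x_i-\mu)^{\otimes2}.
\]

\begin{definition}[Two-Scale Stability]
The sequence is \emph{$(K,\kappa,\delta)$-stable} with respect to $\mu$ if some $J\subseteq[K]$ with $|J|\ge(1-\alpha)K$ satisfies
\[
\Big\|\frac1K\sum_{j\in J}\big[(z_j-\mu)^{\otimes2}+\kappa\,\overline\Sigma_j\big]\Big\|\le\delta^2.
\]
\end{definition}

For $\kappa=0$ this is essentially the stability of bucket means studied in~\cite{DKP20}. The second summand lets us repair a bucket by deleting points inside it. We can therefore use far fewer than $\eps n$ buckets, even though every bucket may then contain outliers.

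\begin{theorem}[Robust Mean Estimation Under Two-Scale Stability]\label{thm:alg}
Let $\eps\ge0$ and $\kappa=2\eps/\alpha^2\le1$. There is a deterministic polynomial-time algorithm that, given $K$, $\eps$ and an $\eps$-corruption of a sequence that is $(K,\kappa,\delta)$-stable with respect to $\mu$, returns $\widehat\mu_K$ with $\|\widehat\mu_K-\mu\|\le4\delta$.
\end{theorem}

The algorithm solves $O(\log(2nd))$ semidefinite programs. We suppress the arbitrarily small additive error of the solver.

\paragraph{Our Results.}
The probabilistic ingredient is the stability of dependent samples.

\begin{theorem}\label{thm:stab}
Let $1\le K\le n/(41t)$ and $\kappa\ge0$. With probability at least $1-e^{-\gamma K}$, a $(t,\Sigma,\Gamma)$-process is $(K,\kappa,\delta)$-stable with respect to its mean, where
\[
\delta^2=O\Big(\frac{\tr\Gamma}{n}+\frac{K\|\Gamma\|}{n}+\kappa\|\Sigma\|+\frac{\kappa\tr\Sigma}{K}\Big).
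\]
\end{theorem}

One term increases with $K$ and another decreases. Balancing them from the data gives our main result.

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $X_1,\dots,X_n$ be a $(t,\Sigma,\Gamma)$-process with mean $\mu$. Let $0\le\eps\le c$, $0<\tau\le1/10$ and $n\ge Ct\log(1/\tau)$. There is a deterministic polynomial-time algorithm, given only the corrupted sequence, $\eps$, $\tau$ and $\tr\Sigma$, such that with probability at least $1-\tau$ its output on every $\eps$-corruption satisfies
\begin{equation}\label{eq:rate}
\|\widehat\mu-\mu\|=O\bigg(\sqrt{\frac{\tr\Gamma}{n}}+\sqrt{\frac{\|\Gamma\|\log(1/\tau)}{n}}+\sqrt{\eps\|\Sigma\|}
+\Big(\frac{\eps\|\Gamma\|\tr\Sigma}{n}\Big)^{1/4}+\sqrt{\frac{\eps t\tr\Sigma}{n}}\bigg).
\end{equation}
\end{theorem}

Any upper bound on $\tr\Sigma$ may be supplied instead, and it then replaces $\tr\Sigma$ in~\eqref{eq:rate}. For $\eps=0$ the algorithm needs only $\tau$. For i.i.d.\ data, the fourth term is the geometric mean of the first and third, and the fifth is at most the first, so we recover~\eqref{eq:iid}. In general no term can be improved, even with unlimited computation and known parameters.

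\begin{theorem}[Lower Bound]\label{thm:lower}
Let $s,S,g,G>0$ satisfy $s\le S$, $g\le G$, $s\le g\le ts$ and $S\le G\le tS$. Let $d\ge\max(S/s,G/g)$, $n\ge t$, $0\le\eps<1/2$ and $0<\tau\le1/10$. For every estimator, possibly randomized, there are an adversary and a reversible $(t,\Sigma,\Gamma)$-process with
\[
\|\Sigma\|\le s,\qquad\tr\Sigma\le S,\qquad\|\Gamma\|\le g,\qquad\tr\Gamma\le G,
\]
such that, with probability greater than $\tau$,
\[
\|\widehat\mu-\mu\|^2\ge c\Big(\frac Gn+\frac{g\log(1/\tau)}n+\eps s+\sqrt{\frac{\eps gS}{n}}+\frac{\eps tS}{n}\Big).
\]
\end{theorem}

The constraints on $s,S,g,G$ lose only constant factors, because $\cov(X_i)\preceq\Gamma$ and $\Gamma=4t\Sigma$ is always valid. Two examples with $\Sigma=I$ and constant $\tau$ show what the new terms mean.
\begin{itemize}
\item \emph{One slow direction.} Let $\|\Gamma\|\asymp t$ and $\tr\Gamma\asymp d+t$. On clean data, $O((d+t)/\eps)$ samples give error $\sqrt\eps$. With outliers, error $O(\sqrt\eps)$ takes $\Theta(dt/\eps)$ samples, as if all $d$ directions were slow. When $t=d$, $n=d^{3/2}$ and $\eps=1/d$, the optimal error is $\Theta(d^{-1/8})$. Here~\eqref{eq:guess} predicts $d^{-1/4}$, and the two reductions above give $d^{1/4}$ and $1$.
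\item \emph{Uncorrelated observations.} Let $\Gamma=I$. The mean squared error of the sample mean on clean data is then $d/n$, whatever $t$ is. With outliers, error $O(\sqrt\eps)$ takes $\Theta(d/\eps+dt)$ samples.
\end{itemize}

The mechanism is as follows. Over a long stretch of time, rare spikes can cancel a persistent offset, so that the stretch contributes little to $\Gamma$. If the adversary removes the spikes, the offset remains. Discarding the $K$ worst stretches costs $\sqrt{K\|\Gamma\|/n}$, and the offsets of the others cost $\sqrt{\eps\tr(\Sigma)/K}$.

This mechanism uses large conditional covariances. If those are bounded, the i.i.d.\ rate holds with no mixing assumption.

\begin{proposition}\label{prop:mart}
Let $(X_i)$ be adapted to a filtration $(\mathcal F_i)$, with $\E[X_i\mid\mathcal F_{i-1}]=\mu$. Suppose that $\cov(X_i\mid\mathcal F_{i-1})$ has norm at most $s$ and trace at most $S$, almost surely. Let $\tau\le1/10$ and $\eps+\log(1/\tau)/n\le c$, and put $K=\lceil\eps n+\gamma^{-1}\log(1/\tau)\rceil$. With probability at least $1-\tau$, on every $\eps$-corruption,
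\[
\|\widehat\mu_K-\mu\|=O\big(\sqrt{S/n}+\sqrt{s\log(1/\tau)/n}+\sqrt{\eps s}\big).
\]
\end{proposition}

The mechanism also uses an adversary who sees the data. In the time-series version of \emph{Huber's model} (cf.~\cite{MY86}), we observe $Y_i=(1-\xi_i)X_i+\xi_iO_i$. Here the $\xi_i$ are i.i.d.\ Bernoulli$(\eps)$, and the outliers $O_i$ are arbitrary, subject to $(\xi,O)$ being independent of the chain.

\begin{theorem}\label{thm:huber}
Let $0<\eps\le1/8$ and $n\ge Ct\log^2(2d)$. For a $(t,\Sigma,\Gamma)$-process in Huber's model, there is a polynomial-time algorithm, given $\eps$ and a number $s\ge\|\Sigma\|$ with $s>0$, whose error is
$O\big(\log(2d)\,(\sqrt{\tr(\Gamma)/n}+\sqrt{\eps s})\big)$
with probability at least $0.9$.
\end{theorem}

For example, take $\Sigma=\Gamma=I$, $t=d$, $n=\lceil Cd\log^2(2d)\rceil$ and a small constant $\eps$. The minimax error is $O(\log d)$ in Huber's model and $\Omega(\sqrt d/\log d)$ in the strong contamination model.

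\subsection{Related Work}

For independent data, subgaussian rates were obtained in~\cite{LM19} and made efficient in~\cite{Hop20}. Efficient outlier robust estimation in high dimensions began with~\cite{DKK16,LRV16}. The two lines were joined in~\cite{DL22,LM21,DKP20,HLZ20}. Oliveira, Rico and Thompson~\cite{ORT26} recently removed the logarithmic factor that~\cite{DKP20} incurs without bucketing. All of these results assume independence.

For dependent data, Lerasle and Oliveira~\cite{LO11} analyzed median-of-means under mixing, and Mittal and Chauhan~\cite{MC24} studied robust subsampling estimators under mixing. Both couple separated blocks to independent ones. Without contamination, bounds whose leading term does not pay for the mixing time appear in~\cite{Pau15,ZTPM24}, under boundedness or tail assumptions. Matrix concentration for Markov chains~\cite{GLSS18} requires bounded summands and loses a factor of $\log d$. To our knowledge, neither the minimax rate in our setting nor its last two terms were known. For i.i.d.\ data, adaptive and oblivious adversaries have been separated for mean \emph{testing}~\cite{CHLLN23}; see~\cite{BV24} for a general comparison.

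Our proofs use several existing ideas. Minimax duality over $\cM$ as a route to stability is from~\cite{DKP20}, and replacing $M\in\cM$ by a Gaussian vector is from~\cite{DL22}. The Gaussian change of measure follows~\cite{CG17}, and was applied to counting large projections in~\cite{OR24}. Lemma~\ref{lem:hit} is a form of the hitting bound for expander walks~\cite{AKS87}. Repeatedly recentering a semidefinite program is from~\cite{CDG19,DM22}. We select $K$ by Lepski's method~\cite{Lep90}, and Theorem~\ref{thm:huber} adapts the dimension halving of~\cite{LRV16}.

\subsection{Organization}
Section~\ref{sec:stab} proves Theorem~\ref{thm:stab}. Section~\ref{sec:alg} gives the algorithm and proves Theorems~\ref{thm:alg} and~\ref{thm:upper} and Proposition~\ref{prop:mart}. Sections~\ref{sec:lower} and~\ref{sec:huber} prove Theorems~\ref{thm:lower} and~\ref{thm:huber}. Standard tools are proved in the appendices.

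\section{Stability of Dependent Samples}\label{sec:stab}

\paragraph{Problem Setting}
We must bound the average of the matrices $(z_j-\mu)^{\otimes2}+\kappa\overline\Sigma_j$ after deleting a few of them. These matrices are dependent, may have any rank, and have only a first moment. The symmetrization and concentration arguments used for independent data are therefore unavailable. We show that it is enough to control each fixed direction separately.

\subsection{Controlling the Variance}

\begin{lemma}\label{lem:matrix}
Let $H_1,\dots,H_K$ and $V_1,\dots,V_K$ be random PSD matrices, with $\|V_j\|\le a$ and $\tr V_j\le b$ almost surely. Suppose that for every $\theta\in\R^d$ and every $I\subseteq[K]$,
\begin{equation}\label{eq:hit}
\bP\big(\theta^TH_j\theta>\theta^TV_j\theta\text{ for all }j\in I\big)\le\gamma^{|I|}.
\end{equation}
Then, with probability at least $1-e^{-\gamma K}$, some $J\subseteq[K]$ with $|J|\ge(1-\alpha)K$ satisfies
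$\|\frac1K\sum_{j\in J}H_j\|=O(a+b/K)$.
\end{lemma}

\begin{proof}
Put $\beta=2\gamma K$ and $\lambda=48(a+b/\beta)$. Let $N(\theta)$ be the number of $j$ with $\theta^TH_j\theta>\theta^TV_j\theta$. The quantity $2^{N(\theta)}$ counts the sets $I$ for which the event in~\eqref{eq:hit} occurs, so
\[
\E\,2^{N(\theta)}\le(1+\gamma)^K\le e^{\gamma K}.
\]
Let $\rho_0=\cN(0,I/\beta)$. By Fubini's theorem and Markov's inequality, $\int2^Nd\rho_0\le e^{2\gamma K}$ with probability at least $1-e^{-\gamma K}$. Fix an outcome in this event.

For $M\in\cM$, let $\rho_M=\cN(0,I/\beta+M)$. Then
\[
\mathrm{KL}(\rho_M\|\rho_0)=\tfrac12\big(\beta\tr M-\log\det(I+\beta M)\big)\le\gamma K.
\]
The variational inequality $\int F\,d\rho_M\le\mathrm{KL}(\rho_M\|\rho_0)+\log\int e^Fd\rho_0$, with $F=N\log2$, gives
\begin{equation}\label{eq:count}
\int N\,d\rho_M\le\frac{3\gamma K}{\log2}\le5\gamma K\qquad\text{for every }M\in\cM.
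\end{equation}

Suppose that $\langle H_j,M\rangle>\lambda$, and draw $\theta\sim\rho_M$. The Gaussian quadratic form $Y=\theta^TH_j\theta$ satisfies $\E_\theta Y>\lambda$ and $\E_\theta Y^2\le3(\E_\theta Y)^2$. By the Paley--Zygmund inequality, $Y>\lambda/2$ with probability at least $1/12$. On the other hand, $\E_\theta\,\theta^TV_j\theta\le a+b/\beta$, so $\theta^TV_j\theta>\lambda/2$ with probability at most $1/24$. Hence $j$ contributes at least $1/24$ to the integral in~\eqref{eq:count}. It follows that
\begin{equation}\label{eq:few}
|\{j:\langle H_j,M\rangle>\lambda\}|\le120\gamma K\qquad\text{for every }M\in\cM.
\end{equation}

Let $\mathcal U=\{u\in[0,1]^K:\sum_j(1-u_j)\le120\gamma K\}$. Both $\mathcal U$ and $\cM$ are convex and compact. The minimax theorem and~\eqref{eq:few} give
\[
\min_{u\in\mathcal U}\Big\|\frac1K\sum_ju_jH_j\Big\|=\max_{M\in\cM}\min_{u\in\mathcal U}\frac1K\sum_ju_j\langle H_j,M\rangle\le\lambda.
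\]
For a minimizer $u$, take $J=\{j:u_j\ge1/2\}$. This set omits at most $240\gamma K\le\alpha K$ indices, and $\|\frac1K\sum_{j\in J}H_j\|\le2\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stab}}

Let $H_j=(z_j-\mu)^{\otimes2}+\kappa\overline\Sigma_j$ and $V=\Gamma/L+\kappa\Sigma$, so that $\E H_j\preceq V$. Put $V_j=4\gamma^{-4}V$. For fixed $\theta$, the event $A_j=\{\theta^TH_j\theta>\theta^TV_j\theta\}$ depends only on bucket $j$. By Markov's inequality it has probability at most $\gamma^4/4$.

Given $I\subseteq[K]$, keep its even elements or its odd elements, whichever are more numerous. The corresponding buckets are at least $L\ge41t$ steps apart. Lemma~\ref{lem:hit} and the bound $2^{-41}\le\gamma^2/2$ give
\[
\bP\Big(\bigcap_{j\in I}A_j\Big)\le(\gamma^2/2+2^{-41})^{|I|/2}\le\gamma^{|I|}.
\]
Lemma~\ref{lem:matrix} now yields stability with $\delta^2=O(\|V\|+\tr(V)/K)$. Since $1/L\le2K/n$, this is the claimed bound. \qed

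\medskip
The Markov property entered only through the last display. Suppose instead that the $X_i$ have common mean $\mu$, satisfy (ii) and (iii), and obey $\bP(A\mid X_1,\dots,X_i)\le\bP(A)+\gamma^2/2$ for all $i$ and all events $A$ determined by $X_{i+t},\dots,X_n$. Then~\eqref{eq:hit} follows by successive conditioning. So Theorems~\ref{thm:stab} and~\ref{thm:upper} also hold for uniformly mixing sequences, including $m$-dependent ones.

\section{Robust Mean Estimation Under Two-Scale Stability}\label{sec:alg}

\subsection{The Algorithm}

Let $y_1,\dots,y_n$ be the input, and put $\eta=2\eps/\alpha=\alpha\kappa\le\alpha$. We use a weight vector $u\in\Delta_{[K],2\alpha}$ on the buckets and a weight vector $w^j\in\Delta_{B_j,\eta}$ inside each bucket. Write $m_j=\sum_{i\in B_j}w^j_iy_i$. For a center $\nu\in\R^d$, define
\[
\Phi(u,w,\nu)=\Big\|\sum_ju_j\Big[(m_j-\nu)^{\otimes2}+\kappa\sum_{i\in B_j}w^j_i(y_i-\nu)^{\otimes2}\Big]\Big\|^{1/2}.
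\]
One \emph{step} of the algorithm minimizes $\Phi(u,w,\nu)$ over $(u,w)$ and moves the center to $\nu'=\sum_ju_jm_j$.

Each step is a semidefinite program. Indeed, use the variables $p_i=u_jw^j_i$ for $i\in B_j$. Then $u_j=\sum_{i\in B_j}p_i$, and all constraints are linear. With $h_j=\sum_{i\in B_j}p_i(y_i-\nu)$, the matrix inside the norm is
\[
\sum_jh_j^{\otimes2}/u_j+\kappa\sum_ip_i(y_i-\nu)^{\otimes2},
\]
where $0/0=0$. An upper bound on this matrix is a linear matrix inequality, by Schur complements.

If $\eps<1/n$ there are no outliers, and we reset $\eps=0$; this preserves stability. The initial center is the coordinatewise median of the bucketed points if $\eps>0$, and of the bucket means if $\eps=0$. The output $\widehat\mu_K$ is the center after $\lceil C\log(2nd)\rceil$ steps.

\subsection{Controlling the Mean}

We use two elementary observations. First, every $w\in\Delta_{B,\eta}$ is within total variation distance $\eta$ of uniform, because $w_i-1/|B|\le\eta w_i$. Second, if two distributions $D,D'$ on $\R$ are within total variation distance $\zeta$, then
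\begin{equation}\label{eq:tv}
|\E_Dx-\E_{D'}x|\le\sqrt\zeta\,\big(\sqrt{\E_Dx^2}+\sqrt{\E_{D'}x^2}\big).
\end{equation}
This is Cauchy--Schwarz applied to the positive and negative parts of $D-D'$. These parts have mass at most $\zeta$ and are dominated by $D$ and $D'$, respectively.

\begin{lemma}\label{lem:contract}
In the setting of Theorem~\ref{thm:alg}, every step satisfies $\|\nu'-\mu\|\le2.3\,\delta+0.3\,\|\nu-\mu\|$.
\end{lemma}

\begin{proof}
Let $x$ be the clean sequence and let $J$ witness its stability. Since $\eps n\le2\eps KL=\alpha K\cdot\eta L$, at most $\alpha K$ buckets contain more than $\eta L$ corrupted points. Remove these from $J$ and call the result $\cG$. Then $|\cG|\ge(1-2\alpha)K$.

For a unit vector $v$, write $a_j=|v^T(z_j-\mu)|$ and $b_j=(\kappa\,v^T\overline\Sigma_jv)^{1/2}$, both computed on the clean sequence. By stability, every $u\in\Delta_{[K],2\alpha}$ satisfies
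\begin{equation}\label{eq:good}
\sum_{j\in\cG}u_j(a_j^2+b_j^2)\le\frac{\delta^2}{1-2\alpha}\le2\delta^2.
\end{equation}

\emph{The optimal value is small.}
Let $u^\circ$ be uniform on $\cG$. For $j\in\cG$, let $w^{\circ j}$ be uniform on the uncorrupted points of $B_j$, with mean $m_j^\circ$. These weights are feasible, and
\[
\kappa\sum_iw^{\circ j}_i(v^T(y_i-\mu))^2\le\frac{b_j^2}{1-\eta}\le2b_j^2.
\]
By~\eqref{eq:tv} with $\zeta=\eta=\alpha\kappa$, we have $|v^T(m_j^\circ-z_j)|\le\sqrt\alpha(1+\sqrt2)b_j\le b_j/10$. Also, $(a_j+b_j/10)^2+2b_j^2\le4(a_j^2+b_j^2)$. As $v$ is arbitrary, \eqref{eq:good} gives $\Phi(u^\circ,w^\circ,\mu)\le3\delta$.

The function $\Phi$ is a supremum over $v$ of $L^2$ norms with respect to a measure of mass $1+\kappa\le2$. It is therefore $\sqrt2$-Lipschitz in the center. Let $(u,w)$ be the minimizer at $\nu$. Moving the center from $\mu$ to $\nu$, using optimality, and moving it back, we obtain
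\begin{equation}\label{eq:phi}
\phi:=\Phi(u,w,\mu)\le\Phi(u^\circ,w^\circ,\mu)+2\sqrt2\,\|\nu-\mu\|\le3\delta+3\|\nu-\mu\|.
\end{equation}

\emph{A small value gives a good mean.}
Put $c_j^2=\kappa\sum_iw^j_i(v^T(y_i-\mu))^2$ with $c_j\ge0$. Both $\sum_ju_jc_j^2$ and $\sum_ju_j(v^T(m_j-\mu))^2$ are at most $\phi^2$. For $j\in\cG$, the distribution with weights $w^j$ on the points $y_i$ is within total variation distance $2\eta$ of the empirical distribution of the clean bucket. So~\eqref{eq:tv} gives
\[
|v^T(m_j-\mu)|\le a_j+\sqrt{2\alpha}\,(b_j+c_j)\qquad(j\in\cG).
\]
The buckets outside $\cG$ have total weight at most $2\alpha/(1-2\alpha)\le3\alpha$. By Cauchy--Schwarz and~\eqref{eq:good},
\begin{align*}
|v^T(\nu'-\mu)|&\le\sum_{j\in\cG}u_j(a_j+\sqrt{2\alpha}\,b_j)+\sqrt{2\alpha}\sum_{j\in\cG}u_jc_j+\sum_{j\notin\cG}u_j|v^T(m_j-\mu)|\\
&\le2\delta+(\sqrt{2\alpha}+\sqrt{3\alpha})\,\phi\ \le\ 2\delta+\phi/10.
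\end{align*}
Maximizing over $v$ and substituting~\eqref{eq:phi} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We first bound the initial error. Suppose that $\eps\ge1/n$. At least $0.99KL$ points are uncorrupted and lie in buckets of $\cG$. In any one coordinate, their squared deviations from $\mu$ sum to at most $KL\delta^2/\kappa$. So at most $KL/4$ of them deviate by more than $2\delta/\sqrt\kappa$, and the median is within this distance of the true coordinate. If $\eps=0$, the same argument applied to the bucket means gives $2\delta$.

In both cases the initial error is at most $2\delta\sqrt{nd}$. By Lemma~\ref{lem:contract}, the error after $k$ steps is at most $3.3\delta+0.3^k\cdot2\delta\sqrt{nd}$. This is at most $4\delta$ for $k\ge C\log(2nd)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $K_0=\lceil\gamma^{-1}\log(2/\tau)\rceil$, $\cK=\{K_0,2K_0,4K_0,\dots\}\cap[n]$ and $N=n/(41t)$. Our assumption on $n$ ensures that $K_0\le N$. Define
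\[
A(K)=\Big(\frac{\tr\Gamma+K\|\Gamma\|}{n}+\eps\|\Sigma\|\Big)^{1/2},\qquad B(K)=\Big(\frac{\eps\tr\Sigma}{K}\Big)^{1/2}.
\]
The algorithm knows $B$, but neither $A$ nor $N$. Note that $\sum_{K\in\cK}e^{-\gamma K}\le\tau$. By Theorems~\ref{thm:alg} and~\ref{thm:stab}, there is a universal $C_1$ such that, with probability at least $1-\tau$, every $\eps$-corruption satisfies
\begin{equation}\label{eq:allK}
\|\widehat\mu_K-\mu\|\le C_1(A(K)+B(K))\qquad\text{for all }K\in\cK\text{ with }K\le N.
\end{equation}
Assume this event. Call $K\in\cK$ \emph{consistent} if $\|\widehat\mu_K-\widehat\mu_{K'}\|\le4C_1B(K')$ for all $K'\in\cK$ with $K'\le K$. The algorithm outputs $\widehat\mu=\widehat\mu_K$ for the largest consistent $K$.

Fix $K^*\in\cK$ with $K^*\le N$. We claim that $\|\widehat\mu-\mu\|=O(A(K^*)+B(K^*))$. Let $K^\circ$ be the largest $K\le K^*$ in $\cK$ with $A(K)\le B(K)$, or $K_0$ if there is none. Then $K^\circ$ is consistent. This is trivial for $K_0$, and otherwise it follows from~\eqref{eq:allK}, since $A$ is nondecreasing and $B$ is nonincreasing. The selected value is thus at least $K^\circ$, and
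\[
\|\widehat\mu-\mu\|\le4C_1B(K^\circ)+C_1(A(K^\circ)+B(K^\circ)).
\]
If $K^\circ=K^*$, the claim follows. Otherwise $2K^\circ\le K^*$, and $B(K^\circ)=\sqrt2B(2K^\circ)\le\sqrt2A(K^*)$, which also gives the claim.

Finally, let $k$ be the point of $[K_0,N]$ closest to $\sqrt{\eps n\tr(\Sigma)/\|\Gamma\|}$, with $k=N$ if $\Gamma=0$. Choose $K^*\in\cK\cap(k/2,k]$. Then
\[
\frac{K^*\|\Gamma\|}{n}+\frac{\eps\tr\Sigma}{K^*}\le\frac{K_0\|\Gamma\|}{n}+3\sqrt{\frac{\eps\|\Gamma\|\tr\Sigma}{n}}+\frac{2\eps\tr\Sigma}{N},
\]
which proves~\eqref{eq:rate}. \qed

\subsection{Proof of Proposition~\ref{prop:mart}}

Let $\kappa=2\eps/\alpha^2$, define $H_j$ as in the proof of Theorem~\ref{thm:stab}, and put $V_j=\gamma^{-1}\E[H_j\mid\mathcal F_{(j-1)L}]$. The conditional Markov inequality, applied to one bucket after another, gives~\eqref{eq:hit}. By orthogonality of martingale differences,
\[
\gamma V_j=\Big(\frac1L+\kappa\Big)\frac1L\sum_{i\in B_j}\E\big[\cov(X_i\mid\mathcal F_{i-1})\,\big|\,\mathcal F_{(j-1)L}\big].
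\]
Since $K\ge\eps n$, we have $1/L+\kappa=O(K/n)$. So Lemma~\ref{lem:matrix} applies with $a=O(sK/n)$ and $b=O(SK/n)$. With probability at least $1-\tau$, the sequence is stable with $\delta^2=O((sK+S)/n)$. Now apply Theorem~\ref{thm:alg}. \qed

\section{A Matching Lower Bound}\label{sec:lower}

\subsection{The Hard Instances}

Fix $q\in(0,1]$, $p\in(0,1/2]$, $\sigma>0$, an integer $D\le d$, and $h\in\R^D\subseteq\R^d$. A \emph{regime} is an independent pair $(W,Z)$ with $W\sim\mathrm{Bernoulli}(q)$ and $Z\sim\cN(0,I_D)$. It is \emph{active} if $W=1$. The chain starts in a random regime. At each step it draws a fresh regime with probability $1/t$, and otherwise keeps the current one. It also draws an independent bit $\xi_i\sim\mathrm{Bernoulli}(p)$ at every step.

The state is $(W_i,Z_i,\xi_i)$. This chain is stationary and reversible, and $\|P^t-\Pi\|\le(1-1/t)^t\le1/2$. Define
\[
X_i=W_i\big(h+\sigma(1-\xi_i/p)Z_i\big),\qquad X_i^\flat=W_i(h+\sigma Z_i).
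\]
Both processes have mean $qh$. They differ only at the \emph{spikes}, the times at which $W_i=\xi_i=1$.

The vectors $X_i-W_ih$ are independent and centered given the regimes. Moreover, $\cov(W_i,W_j)=q(1-q)(1-1/t)^{|i-j|}$. Hence $X$ is a $(t,\Sigma,\Gamma)$-process with
\begin{equation}\label{eq:hard}
\Sigma=q(1-q)h^{\otimes2}+\frac{q\sigma^2}{p}I_D,\qquad\Gamma=2t\,q(1-q)h^{\otimes2}+\frac{q\sigma^2}{p}I_D.
\end{equation}

The expected number of active regimes is at most $q(1+n/t)\le2qn/t$. Put $m=200qn/t$, and let $\mathcal E$ be the event that there are at most $m$ active regimes and at most $100qpn$ spikes. By Markov's inequality, $\bP(\mathcal E)\ge0.98$.

The event $\mathcal E$ depends only on the refresh times and the bits $W_i,\xi_i$. These are independent of the Gaussians, and their law does not involve $h$. Conditionally on $\mathcal E$, we can therefore simulate $X^\flat$ from $\lfloor m\rfloor$ independent draws of $\cN(h,\sigma^2I_D)$, without knowing $h$. Apply Fact~\ref{fact:gauss}(a) to $\widehat\mu/q$. For any $H\in(0,\infty]$ and any estimator whose input on $\mathcal E$ is $X^\flat$, there is an $h$ with $\|h\|\le H$ such that
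\begin{equation}\label{eq:reduce}
\|\widehat\mu-qh\|^2\ge c\,q^2\min(H^2,\sigma^2D/m)
\end{equation}
with probability at least $0.98/4>\tau$.

\subsection{Proof of Theorem~\ref{thm:lower}}

It suffices to prove the bound for each of the five terms separately. For the last three we may assume $\eps>0$.

\paragraph{The sampling terms.}
Let the clean process be $X^\flat$, with $q=1$, $\sigma^2=g/(2t)$, $D=\lfloor G/g\rfloor$ and no corruption. We may take $\Sigma=\sigma^2I_D$ and $\Gamma=gI_D$. These meet the constraints because $g\le ts$ and $G\le tS$. Inequality~\eqref{eq:reduce} with $H=\infty$ gives $\Omega(G/n)$. The same reduction with Fact~\ref{fact:gauss}(b) gives $\Omega(g\log(1/\tau)/n)$ with probability at least $0.98\cdot2\tau>\tau$.

\paragraph{The term $\eps s$.}
Compare the zero process with i.i.d.\ data that equal $\sqrt{s/\eps}\,e_1$ with probability $\eps/100$, and zero otherwise. Both meet the constraints, and their means are $\sqrt{\eps s}/100$ apart. With probability at least $0.99$, the adversary can turn the second sample into the first. On the zero input, the estimator misses one of the two means by half their distance with probability at least $1/2$.

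\paragraph{The two new terms.}
Let the clean process be $X$. For $q\in[\eps/50,1]$, set
\[
p=\frac{\eps}{100q},\qquad D=\lceil S/s\rceil,\qquad\sigma^2=\frac{pS}{2qD},\qquad H^2=\frac{g}{4tq(1-q)},
\]
with $H=\infty$ if $q=1$. For $\|h\|\le H$, the matrices in~\eqref{eq:hard} satisfy
\[
\|\Sigma\|\le\frac s4+\frac s2,\qquad\tr\Sigma\le\frac s4+\frac S2,\qquad\|\Gamma\|\le\frac g2+\frac s2,\qquad\tr\Gamma\le\frac g2+\frac S2.
\]
So all constraints hold. On $\mathcal E$ there are at most $\eps n$ spikes, and the adversary replaces $X$ by $X^\flat$. (An adversary who sees only $X$ first samples the hidden states from their conditional law.) By~\eqref{eq:reduce}, with probability greater than $\tau$ the squared error is
\[
\Omega\Big(\min\Big\{\frac{gq}{t(1-q)},\ \frac{\eps tS}{qn}\Big\}\Big).
\]
Taking $q=1$ gives the fifth term.

For the fourth term, let $q^*=t\sqrt{\eps S/(gn)}$, so that
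\[
\frac{gq^*}{t}=\frac{\eps tS}{q^*n}=\sqrt{\frac{\eps gS}{n}}.
\]
If $q^*\in[\eps/50,1]$, take $q=q^*$. If $q^*>1$, the fourth term is at most the fifth. If $q^*<\eps/50$, it is at most $\eps g/t\le\eps s$. This covers all cases. \qed

\medskip
The assumption $n\gtrsim t\log(1/\tau)$ in Theorem~\ref{thm:upper} is also needed. Suppose that $t\ge2$, $\tau\le1/36$ and $n\le(t/4)\log(1/\tau)$. Take $X_i=W_ih$ with $q=3\sqrt\tau$ and $\|h\|^2=g/(2tq)$. With probability at least $qe^{-2n/t}\ge3\tau$, this sample coincides with the constant process $h$. So every estimator has error $\Omega(\tau^{-1/4}\sqrt{g/t})$ with probability greater than $\tau$ on one of these two processes.

\section{Robust Mean Estimation Under Huber Contamination}\label{sec:huber}

We now prove Theorem~\ref{thm:huber}. Each round estimates the mean in the directions where the current stretch of data has small variance. It passes the other directions to a later stretch. In Huber's model, the subspace passed on is nearly independent of the later inliers.

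\paragraph{The Algorithm}
Let $\ell=\lfloor\log_2d\rfloor+1$ and $m=\lfloor n/(2\ell)\rfloor$. Cut the sequence into $2\ell$ intervals of length $m$, and let $I_1,\dots,I_\ell$ be the even-numbered ones. Put $d_r=\lfloor d/2^{r-1}\rfloor$, so that $d_{\ell+1}=0$. Round $r$ starts with an orthogonal projection $U_r$ of rank $d_r$, where $U_1=I$, and works in its range.
\begin{enumerate}
\item Let $y_i=U_rY_i$ for $i\in I_r$. Let $\nu$ be their coordinatewise median in an orthonormal basis of the range.
\item With $R^2=sd_r/\eps$, set $\tilde y_i=(y_i-\nu)/\max(1,\|y_i-\nu\|/R)$ and $A=\frac1m\sum_i\tilde y_i^{\otimes2}$.
\item Let $U_{r+1}$ project onto the top $d_{r+1}$ eigenvectors of $A$. Put $Q_r=U_r-U_{r+1}$ and $\widehat\mu^{(r)}=Q_r(\nu+\frac1m\sum_i\tilde y_i)$.
\end{enumerate}
The output is $\widehat\mu=\sum_r\widehat\mu^{(r)}$. The $Q_r$ are mutually orthogonal projections that sum to the identity.

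\subsection{Controlling One Round}

Let $\varphi_r$ be the fraction of outliers in $I_r$, and let $\bar X_r$ be the mean of the inliers in $I_r$. Define
\[
S_r=\frac1m\sum_{i\in I_r}(X_i-\mu)^{\otimes2},\qquad T_r=\langle U_r,S_r\rangle,\qquad\Lambda_r=1+\frac{\varphi_r}{\eps}+\frac{T_r}{sd_r}.
\]

\begin{lemma}\label{lem:round}
If $\varphi_r\le1/4$, then $\|\widehat\mu^{(r)}-Q_r\bar X_r\|=O(\Lambda_r\sqrt{\eps s})$.
\end{lemma}

\begin{proof}
In each coordinate, at least $m/4$ inliers are at least as far from $U_r\mu$ as the median is. Hence $\|\nu-U_r\mu\|^2\le4T_r$, and $\frac1m\sum_{\text{inliers}}\|y_i-\nu\|^2\le9T_r$. It follows that $\tr A\le9T_r+\varphi_rR^2\le9\Lambda_rsd_r$. Since $d_{r+1}+1\ge d_r/2$, we get $\|Q_rAQ_r\|\le18\Lambda_rs$.

We can write $\nu+\frac1m\sum_i\tilde y_i-U_r\bar X_r=\frac1m\sum_ic_i\tilde y_i$, where $c_i=1$ for an outlier, and for an inlier
\[
c_i=1-\frac{\max(1,\|y_i-\nu\|/R)}{1-\varphi_r},\qquad|c_i|\le\frac43\Big(\varphi_r+\frac{\|y_i-\nu\|}{R}\Big).
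\]
Therefore $\frac1m\sum_ic_i^2\le\varphi_r+4\varphi_r^2+36T_r/R^2=O(\eps\Lambda_r)$. By Cauchy--Schwarz,
\[
\Big\|\frac1m\sum_ic_iQ_r\tilde y_i\Big\|^2\le\|Q_rAQ_r\|\cdot\frac1m\sum_ic_i^2=O(\eps s\Lambda_r^2).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:huber}}

By the assumption on $n$, the length $m$ is at least a large constant times $t\ell$. Hoeffding's inequality shows that, with probability at least $0.99$, we have $\varphi_r\le1/4$ for all $r$. Let $S_r'=S_r$ if $\tr S_r\le100\ell sd$, and $S_r'=0$ otherwise. By Markov's inequality, with probability at least $0.99$ we have $S_r'=S_r$ for all $r$.

Condition on $(\xi,O)$. This leaves the law of the chain unchanged, and makes $U_r$ a function of states at least $m$ steps before $I_r$. Applying~\eqref{eq:corr} to each matrix entry and summing by Cauchy--Schwarz gives
\[
\E\langle U_r,S_r'\rangle\le\langle\E U_r,\E S_r'\rangle+2^{-\lfloor m/t\rfloor}\sqrt{d_r}\cdot100\ell sd\le2sd_r.
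\]
Here we used $\E S'_r\preceq sI$, $\|U_r\|_F=\sqrt{d_r}$ and $\|S_r'\|_F\le100\ell sd$. Now remove the conditioning. With $S_r'$ in place of $S_r$, each $\Lambda_r$ has mean at most $4$. Hence $\sum_r\Lambda_r\le400\ell$ with probability at least $0.98$.

Next, independence of $\xi$ and the chain gives
\[
\E\Big\|\sum_{i\in I_r}(1-\xi_i)(X_i-\mu)\Big\|^2\le(1-\eps)^2m\tr\Gamma+\eps(1-\eps)m\tr\cov(X_1)\le m\tr\Gamma.
\]
With probability at least $0.99$, the sum of these squared norms over $r$ is at most $100\ell m\tr\Gamma$. On the intersection of all the events above, $\sum_r\|\bar X_r-\mu\|^2=O(\ell^2\tr(\Gamma)/n)$. Lemma~\ref{lem:round} then gives
\[
\|\widehat\mu-\mu\|\le\sum_r\|\widehat\mu^{(r)}-Q_r\bar X_r\|+\Big(\sum_r\|\bar X_r-\mu\|^2\Big)^{1/2}=O\big(\ell\sqrt{\eps s}+\ell\sqrt{\tr(\Gamma)/n}\big).
\]
This intersection has probability at least $0.9$. \qed

\section{Conclusions and Open Problems}

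We found the minimax rate for outlier robust mean estimation from a Markov trajectory with finite covariance, and attained it in polynomial time. Under dependence, adaptive outliers interact with the sampling error, and the rate has two additional terms.

Three questions remain. Our estimator uses a bound on $\tr\Sigma$ to select $K$, and we do not know the exact cost of doing without one. In Huber's model our bound loses a factor of $\log d$ and holds at constant confidence; is~\eqref{eq:guess} the exact rate there? Finally, what is the rate under higher moment assumptions, and can it be attained efficiently?

\appendix

\section{Tools for Markov Chains}\label{app:markov}

For $m\ge1$ we have $P^m-\Pi=(P-\Pi)^m$, and $\|P-\Pi\|\le1$. So condition (i) of Definition~\ref{def:process} gives $\|P^m-\Pi\|\le2^{-\lfloor m/t\rfloor}$. Let $F$ depend on the states up to time $i$, and let $F'$ depend on the states from time $i+m$ on. Conditioning on $\omega_i$ and $\omega_{i+m}$ gives
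\begin{equation}\label{eq:corr}
|\cov(F,F')|\le2^{-\lfloor m/t\rfloor}\sqrt{\E F^2\;\E F'^2}.
\end{equation}
Summing over lags shows that $\Gamma=4t\Sigma$ satisfies (iii). For a reversible chain with nonnegative spectrum, every autocovariance of $v^TX_i$ is nonnegative. In that case (iii) holds with the sum of the autocovariance matrices over all lags, which is the covariance in the central limit theorem.

\begin{lemma}\label{lem:hit}
Let $[a_1,b_1],\dots,[a_k,b_k]$ be intervals with $a_{j+1}-b_j\ge L$. Let $A_j$ be an event determined by the states in $[a_j,b_j]$, with $\bP(A_j)\le p$. Then
\[
\bP(A_1\cap\dots\cap A_k)\le\big(\sqrt p+2^{-\lfloor L/t\rfloor}\big)^k.
\]
\end{lemma}

\begin{proof}
Define an operator on $L^2(\pi)$ by $T_j\psi(\omega)=\E[\mathbf 1_{A_j}\psi(\omega_{b_j})\mid\omega_{a_j}=\omega]$. By Jensen's inequality and stationarity, $\|T_j\|\le1$. Since $0\le T_j\mathbf 1\le1$, we also have $\|T_j\Pi\|^2=\|T_j\mathbf 1\|^2\le\bP(A_j)\le p$.

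Put $P_j=P^{a_{j+1}-b_j}$ for $j<k$, and $P_k=\Pi$. Then
\[
\|T_jP_j\|\le\|T_j\Pi\|+\|P_j-\Pi\|\le\sqrt p+2^{-\lfloor L/t\rfloor}.
\]
By the Markov property, the probability to be bounded equals $\langle\mathbf 1,(T_1P_1)\cdots(T_kP_k)\mathbf 1\rangle_\pi$.
\end{proof}

\section{Gaussian Lower Bounds}

\begin{fact}\label{fact:gauss}
Let $m>0$, and let $\widehat h$ be any randomized estimator based on $\lfloor m\rfloor$ independent draws from $\cN(h,\sigma^2I_D)$.
\begin{enumerate}
\item[(a)] For every $H\in(0,\infty]$, there is an $h$ with $\|h\|\le H$ such that $\|\widehat h-h\|^2\ge c\min(H^2,\sigma^2D/m)$ with probability at least $1/4$.
\item[(b)] For every $\tau\le1/10$, there is an $h$ such that $\|\widehat h-h\|^2\ge c\sigma^2\log(1/\tau)/m$ with probability at least $2\tau$.
\end{enumerate}
\end{fact}

\begin{proof}
(a) Draw $h$ uniformly from $\{\pm a\}^D$, where $a=\min(H/\sqrt D,\sigma/(10\sqrt m))$. Any rule guesses a given sign wrongly with probability at least $\bP(\cN(0,1)>0.1)>0.46$. So at least $D/4$ signs of $\widehat h$ are wrong with probability at least $(0.46-0.25)/0.75>1/4$. On this event, $\|\widehat h-h\|^2\ge a^2D/4$.

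(b) Take two means at distance $\Delta$, where $m\Delta^2/(2\sigma^2)=\log(1/(8\tau))$. Every test between two laws errs under one of them with probability at least $\frac14e^{-\mathrm{KL}}$~\cite[Theorem 2.2]{Tsy09}. Here this is at least $2\tau$. So the error is at least $\Delta/2$ with probability at least $2\tau$ under one of the means. Finally, $\log(1/(8\tau))=\Omega(\log(1/\tau))$ for $\tau\le1/10$.
\end{proof}

\end{document}
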